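# Graphon Particle Systems: The Exact Speed Limit of Distributed Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the continuous-time distributed stochastic gradient descent algorithm over a graphon can converge when both of its time-varying gains are chosen freely. For smooth and strongly convex local costs, we prove that the least worst-case error is asymptotic to $\zeta\Gamma_A/\tau$. Here $\tau$ is the integral of the consensus gain, $\zeta$ measures the heterogeneity of the costs, and $\Gamma_A$ is given by a variational formula for every graphon $A$. The constant $\Gamma_A$ is finite if and only if the graphon is irreducible and the reciprocal of its degree function is square integrable, so positive algebraic connectivity is not needed. We give gains attaining the limit and show that they are asymptotically unique up to a change of time. The lower bound holds for all nonnegative gains, including gains chosen with full knowledge of the costs. For circulant graphons, the constant and the optimal gains are obtained in closed form.

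## 1. Introduction

In distributed optimization, the nodes of a network combine local gradient steps with averaging among neighbors. Chen, Li and Zong ([1], [2]) developed a continuum model of this process. The nodes are the points of $[0,1]$, and the network is a graphon, that is, a symmetric measurable function $A:[0,1]^2\to[0,1]$. The nodes seek the minimizer $x^*$ of

$$\int_0^1V(p,x)\,dp,\qquad x\in\mathbb R^n, \tag{1}$$

by the distributed stochastic gradient descent (D-SGD) algorithm

$$dx_p=\alpha_1(t)\int_0^1A(p,q)\big(E[x_q]-x_p\big)dq\,dt-\alpha_2(t)\nabla V(p,x_p)\,dt-\alpha_2(t)\Sigma\,dB_p, \tag{2}$$

where the $B_p$ are independent standard Brownian motions. It is shown in [1] that suitable vanishing gains drive all states to $x^*$ uniformly in mean square, provided that the algebraic connectivity and the infimum of the degrees are positive. Rates for specific gains are left there for future work.

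In (2), the nodes interact only through their expectations, so the continuum averages the noise exactly. The statistical error that limits a finite network is therefore absent. The two gains are also independent, so one may alternate long gradient phases with long consensus phases. This leads to the following question. *For a given amount of communication $\tau=\int\alpha_1dt$, what is the least error that any gains can achieve, and which feature of the graphon determines it?*

The closest results concern finite networks in discrete time. The upper bound of Koloskova et al. ([3]) contains a heterogeneity term which, in our notation, has order $\zeta\sqrt{\kappa/\mu^3}/(\lambda_2\tau)$ up to logarithms. They also give a lower bound for constant step-sizes. Lower bounds up to constant factors for local SGD appear in [4]–[6], and worst cases for a fixed number of steps are computed numerically in [7]. Versini, Mangold and Dieuleveut ([8]) expand the bias for a constant step-size in terms of the pseudoinverse of the Laplacian. Michelusi ([9]) poses the problem of choosing both step-sizes under a budget, and optimizes an upper bound stage by stage. To our knowledge, the optimum over all gains has not been determined, even for the complete graph.

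We determine this optimum asymptotically for (2) over every graphon. Our contributions are the following.

- We introduce a constant $\Gamma_A$ and prove that it is finite exactly when $A$ is irreducible and the reciprocal degree is square integrable.
- We give gains that attain the error $(\zeta\Gamma_A+o(1))/\tau$. This includes graphons with zero algebraic connectivity, which are not covered in [1].
- We prove a matching lower bound, with the same constant, for all nonnegative gains. We also show that all optimal gains have the same asymptotic profile.

Section 2 gives the definitions and assumptions. Section 3 states the main results, Section 4 gives examples, and Section 5 concludes. The proofs are in the appendices.

**Notation.** The Euclidean norm is $|\cdot|$. For $f:[0,1]\to\mathbb R^k$, we write $f_p=f(p)$, $\bar f=\int_0^1f_p\,dp$ and $\Pi f=f-\bar f$. The $L^q$ norm of $|f|$ is $\|f\|_q$, and $\langle\cdot,\cdot\rangle$ is the $L^2$ inner product. We put $X_p(t)=E[x_p(t)]$ and $\Lambda(t)=\int_0^t\alpha_1(s)ds$. Differential inequalities hold for almost every time.

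## 2. Preliminaries

The degree function, adjacency operator and Laplacian of $A$ are

$$D_p=\int_0^1A(p,q)dq,\qquad(\mathbb Tf)_p=\int_0^1A(p,q)f_q\,dq,\qquad\mathbb Lf=Df-\mathbb Tf.$$

The operator $\mathbb L$ is self-adjoint on $L^2$, and $\langle f,\mathbb Lf\rangle=\frac12\iint A(p,q)|f_p-f_q|^2dp\,dq$. The algebraic connectivity $\lambda_2$ is the bottom of its spectrum on mean-zero functions ([10]). The Markov semigroup $e^{-u\mathbb L}$ is a contraction on $L^1$ and on $L^\infty$.

**Definition 2.1.** The graphon $A$ is *irreducible* if $\int_{J\times J^c}A>0$ for every measurable set $J$ of measure strictly between $0$ and $1$. Equivalently, the kernel of $\mathbb L$ in $L^2$ consists of the constants.

Fix $0<\mu<\kappa$ and $\zeta,R>0$, and put

$$m=\frac{\kappa+\mu}2,\qquad r=\frac{\kappa-\mu}2.$$

A *problem* consists of a dimension $n$, costs $V$, a matrix $\Sigma$ and initial states. Let $\mathcal P$ be the class of problems, of all dimensions, that satisfy the following assumption.

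**Assumption 2.1.**

(i) Each $V(p,\cdot)$ is $\mu$-strongly convex with a $\kappa$-Lipschitz gradient, and each $V(\cdot,x)$ is integrable.

(ii) The function $g_p=\nabla V(p,x^*)$ is bounded, and $\|g\|_2\le\zeta$.

(iii) The initial states are independent of the noise, and their laws are measurable in $p$. Moreover, $\sup_pE|x_p(0)-x^*|^2\le R^2$ and $\operatorname{Tr}(\Sigma\Sigma^{\mathsf T})\le R^2$.

Note that $\bar g=0$. A standard consequence of (i) is

$$|\nabla V(p,x)-g_p-m(x-x^*)|\le r|x-x^*|. \tag{3}$$

**Definition 2.2.** A *schedule with budget $\tau$* consists of a finite horizon $T$ and bounded, piecewise continuous gains $\alpha_1,\alpha_2\ge0$ on $[0,T]$ with $\Lambda(T)=\tau$. Taking infima over these schedules, define

$$\mathcal E(\tau)=\inf\ \sup_{\mathcal P}\int_0^1E|x_p(T)-x^*|\,dp,$$

$$\mathcal E_K^\infty(\tau)=\inf\ \sup_{\mathcal P,\ \sup_p|g_p|\le K}\ \sup_p\big(E|x_p(T)-x^*|^2\big)^{1/2}.$$

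For every schedule, (2) has a unique solution by Picard iteration (see [2]). The quantity $\mathcal E_K^\infty$ corresponds to the uniform mean-square error studied in [1].

We use two elementary inequalities repeatedly. Suppose that $\dot f=-\alpha_1\mathbb Lf-\alpha_2M+h$, where $f_p\cdot M_p\ge\mu|f_p|^2$. Taking the inner product with $f_p/|f_p|$ gives

$$\tfrac d{dt}|f_p|\le-(\alpha_1D_p+\mu\alpha_2)|f_p|+\alpha_1(\mathbb T|f|)_p+|h_p|, \tag{4}$$

in which $\mathbb T|f|\le\|f\|_1$. Since $\int\mathbb T|f|=\int D|f|$, integration in $p$ gives

$$\tfrac d{dt}\|f\|_1\le-\mu\alpha_2\|f\|_1+\|h\|_1. \tag{5}$$

## 3. Main Results

### A. The Constant $\Gamma_A$

**Definition 3.1.** A *test pair* $(c,v)$ consists of a vector $c\in\mathbb R^k$ and a bounded measurable function $v:[0,1]\to\mathbb R^k$, for some $k\ge1$, such that $\bar v=0$ and $\|c+\mathbb Lv\|_\infty\le1$. Define

$$\boxed{\ \Gamma_A=\sup_{(c,v)}\frac{4r\|v\|_2}{(m-r|c|)^2}\in(0,\infty].\ } \tag{6}$$

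To each test pair we associate the point $(a,b)=(m-r|c|,\ r\|v\|_2)$, and we let $\mathcal S$ be the closure of the set of these points. Since $c$ is the mean of $c+\mathbb Lv$, we have $|c|\le1$ and $\mu\le a\le m$. Thus $\Gamma_A=\sup_{\mathcal S}4b/a^2$.

The following lemma takes the place of a spectral gap.

**Lemma 3.1.** *If $A$ is irreducible and $1/D\in L^2$, then there exist a constant $C_A$ and a bounded function $\psi$ with $\lim_{u\to\infty}\psi(u)=0$, such that the following hold in every dimension.*

*(i) For bounded $f$, the equation $\mathbb Lv=\Pi f$ has a unique mean-zero solution $v=\mathbb L^+f$ in $L^2$. It satisfies $\|v\|_1+\|Dv\|_2\le C_A\|f\|_2$ and $\|v\|_2\le C_A\|f\|_\infty$.*

*(ii) If $\|w\|_\infty\le1$, then $(m-r|\bar w|,\ r\|\mathbb L^+w\|_2)\in\mathcal S$.*

*(iii) For $f\in L^2$, $\|e^{-u\mathbb L}\Pi f\|_1\le\psi(u)\|Df\|_2$.*

**Theorem 3.1.** *The constant $\Gamma_A$ is finite if and only if $A$ is irreducible and $\int_0^1D_p^{-2}dp<\infty$.*

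The next lemma identifies the coefficient of the optimal gain.

**Lemma 3.2.** *If $\Gamma_A<\infty$, then $4b/a^2$ has a unique maximizer $(a_*,b_*)$ in $\mathcal S$. The number $\theta=2/a_*$ satisfies $3/2\le\mu\theta\le2$, and*

$$\theta^2b\le\Gamma_A(\theta a-1),\qquad\forall\,(a,b)\in\mathcal S. \tag{7}$$

### B. Convergence under the Optimal Gains

**Assumption 3.1.** The gain $\alpha_1$ is positive and continuous, $\alpha_1(t)\to0$, $\Lambda(t)\to\infty$, and

$$\alpha_2(t)=\frac{\theta\,\alpha_1(t)}{1+\Lambda(t)}. \tag{8}$$

These gains satisfy the conditions in [1]. They do not depend on $\zeta$ or $R$, and $\alpha_1$ may vanish arbitrarily slowly.

**Theorem 3.2.** *For the problem (1) and the algorithm (2), if $\Gamma_A<\infty$ and Assumption 3.1 holds, then*

$$\limsup_{t\to\infty}\ \Lambda(t)\sup_{\mathcal P}|\bar X(t)-x^*|\le\zeta\Gamma_A. \tag{9}$$

*Given a budget $\tau$, set $\alpha_2=0$ once $\Lambda(t)\ge\tau-\sqrt\tau$, and stop when $\Lambda(T)=\tau$. Then*

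$$\sup_{\mathcal P}\int_0^1E|x_p(T)-x^*|\,dp\le\frac{\zeta\Gamma_A+o(1)}\tau. \tag{10}$$

*If also $\inf_pD_p>0$, then for each $K$ the same bound holds for $\sup_p(E|x_p(T)-x^*|^2)^{1/2}$, uniformly over the problems with $\sup_p|g_p|\le K$.*

### C. Lower Bound for Arbitrary Gains

For a schedule with budget $\tau$, put

$$\rho(t)=\int_t^T\alpha_2(s)ds,\qquad\Delta_a=\sup_{0\le t\le T}\Big|e^{-a\rho(t)/2}-\frac{\Lambda(t)}\tau\Big|\le1.$$

**Lemma 3.3.** *Let $A$ be any graphon, and let $(c,v)$ be a test pair with $a>\mu$ and $b>0$. For every sufficiently small $\eta>0$, there is a deterministic problem in $\mathcal P$, with $|\nabla V(p,x^*)|=\zeta|v_p|/\|v\|_2$, such that*

$$\tau\,|\bar X(T)-x^*|\ge(1-\eta)\frac{4b\zeta}{a^2}\big(1+\Delta_a^2\big)-o(1),\qquad\tau\to\infty, \tag{11}$$

*uniformly over all schedules with budget $\tau$.*

Combining this lemma with Theorem 3.2 gives the main result.

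**Theorem 3.3.** *For the problem (1) and the algorithm (2), the following hold.*

*(i) For every graphon $A$,*

$$\lim_{\tau\to\infty}\tau\,\mathcal E(\tau)=\zeta\,\Gamma_A.$$

*In particular, $\mathcal E(\tau)=O(1/\tau)$ if and only if $A$ is irreducible and $1/D\in L^2$.*

*(ii) If $A$ is irreducible and $\inf_pD_p>0$, then $\lim_{\tau\to\infty}\tau\,\mathcal E^\infty_K(\tau)=\zeta\Gamma_A$ for every*

$$K\ge K_0:=\frac{\zeta}{\inf_pD_p}\Big(1+\frac{16r}{\mu^2\Gamma_A}\Big).$$

*(iii) If $\Gamma_A<\infty$, then every family of schedules satisfying (10) satisfies*

$$\lim_{\tau\to\infty}\ \sup_{0\le t\le T}\Big|\exp\Big(-\frac1\theta\int_t^T\alpha_2(s)ds\Big)-\frac{\Lambda(t)}\tau\Big|=0.$$

**Remark 3.1.** The problem in Lemma 3.3 depends on neither the schedule nor the budget. Hence knowing the costs, or choosing the gains by observing the trajectory, does not improve the constant. No monotonicity of the gains or separation of their time scales is assumed. ∎

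**Remark 3.2.** The problem in Lemma 3.3 has two blocks. A quadratic block produces the constant. A piecewise quadratic block, with an arbitrarily small share of the heterogeneity, penalizes schedules that allow large disagreement. Piecewise quadratic costs and auxiliary blocks that constrain the step-size are known devices for local SGD ([5], [6]). The last step of the proof resembles the thermodynamic length inequality of Salamon and Berry ([11]). The correction $\mathbb L^+g$ used for Theorem 3.2 is the analogue of the first-order disagreement in [8]. ∎

**Remark 3.3.** The lower bound concerns the continuous-time system (2), in which the nodes drift apart during every gradient phase. A discrete-time method can evaluate a whole gradient step at near consensus, and can then be faster ([12]). ∎

The last theorem relates $\Gamma_A$ to the algebraic connectivity. Put

$$c_0=\frac{\sqrt{m^2+8r^2}-m}{2r},\qquad\Gamma_0=\frac{4r\sqrt{1-c_0^2}}{(m-rc_0)^2}.$$

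**Theorem 3.4.** *If $\lambda_2>0$, then*

$$\Gamma_A\le\frac{\Gamma_0}{\lambda_2}\le\frac{3\sqrt3}{4\lambda_2}\sqrt{\frac{\kappa-\mu}{\mu^3}}. \tag{12}$$

*For fixed $A$ and $\mu$, the ratio of the outer terms tends to $1$ as $\kappa\to\infty$. If $A$ is circulant, that is, an even $1$-periodic function of $p-q$, then $\Gamma_A=\Gamma_0/\lambda_2$ and $\theta=2/(m-rc_0)$.*

## 4. Examples

Let $A\equiv1$, $\mu=5$ and $\kappa=9$. Then $\lambda_2=1$ and $c_0=1/2$. The least worst-case error is asymptotic to $\sqrt3\,\zeta/(9\tau)$, and the optimal coefficient in (8) is $\theta=1/3$.

Let $A(p,q)=(pq)^\beta$ with $\beta>0$. This graphon is irreducible and $D_p=p^\beta/(1+\beta)$. Testing with centered indicators of short intervals $[0,\eta]$ shows that $\lambda_2=0$ for every $\beta$. Nevertheless, the rate $1/\tau$ is attained for $\beta<1/2$. No gains attain it for $\beta\ge1/2$.

## 5. Conclusions and Future Works

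We have determined the asymptotic minimax error of the D-SGD algorithm over all nonnegative gains, the gains that attain it, and the graphons for which it has order $1/\tau$. The exact order when $1/D\notin L^2$ remains open. It would also be interesting to find the constant in a fixed low dimension, and to decide whether gains that change sign can improve it.

## Appendix I

*Proof of Lemma 3.1:* (i) The operator $\mathbb Bu=\mathbb T(u/D)$ is Hilbert–Schmidt, because

$$\iint\frac{A(p,q)^2}{D_q^2}\,dp\,dq\le\int\frac1D<\infty.$$

Its adjoint is $D^{-1}\mathbb T$, whose fixed points are the constants by irreducibility. By the Fredholm alternative, $I-\mathbb B$ maps $L^2$ onto the mean-zero functions and has a bounded right inverse. Applying this inverse in each coordinate, we obtain $u$ with $u-\mathbb Bu=\Pi f$ and $\|u\|_2\le C\|f\|_2$.

Then $v=\Pi(u/D)$ satisfies $\mathbb Lv=\Pi f$ and $\|v\|_1\le2\|1/D\|_2\|u\|_2$. The equation gives $D|v|\le|\Pi f|+\|v\|_1$, which yields the other two bounds. Uniqueness follows from irreducibility.

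(ii) Let $v=\mathbb L^+w$ and $\chi=\mathbf 1_{\{D>\eta\}}$. Then $\chi v$ is essentially bounded, and

$$\bar w+\mathbb L(\chi v)=\chi w+(1-\chi)\bar w+\chi\,\mathbb T((1-\chi)v)-(1-\chi)\,\mathbb T(\chi v).$$

Since $|\mathbb T(\chi v)|\le\sqrt D\,\|v\|_2$, the right side has norm at most

$$N_\eta=1+\|(1-\chi)v\|_1+\sqrt\eta\,\|v\|_2.$$

Thus $(\bar w,\Pi(\chi v))/N_\eta$ is a test pair. As $\eta\to0$, we have $N_\eta\to1$ and $\Pi(\chi v)\to v$ in $L^2$.

(iii) For $\|w\|_\infty\le1$, put $w_u=e^{-u\mathbb L}\Pi w=\mathbb Le^{-u\mathbb L}\mathbb L^+w$. Then $\|w_u\|_\infty\le2$, and $\|w_u\|_2\le C_A/u$ by the spectral theorem. Since

$$\langle e^{-u\mathbb L}\Pi f,w\rangle=\langle Df,w_u/D\rangle,$$

the inequality holds with $\psi(u)=\sup_w\|w_u/D\|_2\le2\|1/D\|_2$. For every $\eta>0$,

$$\psi(u)\le2\|\mathbf 1_{\{D\le\eta\}}/D\|_2+\frac{C_A}{\eta u},$$

so $\psi(u)\to0$. ∎

*Proof of Theorem 3.1:* Suppose that $A$ is irreducible and $1/D\in L^2$. Every test pair satisfies $v=\mathbb L^+(c+\mathbb Lv)$, so $\|v\|_2\le C_A$ and $\Gamma_A<\infty$.

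Conversely, let $\Gamma_A<\infty$. Taking $c=0$ and scaling, we obtain

$$\|\Pi v\|_2\le C_0\|\mathbb Lv\|_\infty,\qquad C_0=\frac{m^2\Gamma_A}{4r},$$

for all bounded $v$. If $\int_{J\times J^c}A=0$, then $\mathbb L\mathbf 1_J=0$, so $\mathbf 1_J$ is constant almost everywhere. Hence $A$ is irreducible.

Now let $J$ be an interval of length at most $(2+2C_0)^{-2}$, and let $v=\mathbf 1_J/\max\{D,\eta\}$. Then $\|\mathbb Lv\|_\infty\le1+\|v\|_1$. By the Cauchy–Schwarz inequality,

$$\|v\|_2\le C_0+(1+C_0)\|v\|_1\le C_0+\tfrac12\|v\|_2.$$

Letting $\eta\to0$ gives $\int_JD^{-2}\le4C_0^2$. Finitely many such intervals cover $[0,1]$. ∎

*Proof of Lemma 3.2:* The set $\mathcal S$ is compact, so a maximizer $(a_*,b_*)$ exists, and $b_*>0$. Given two test pairs and $t\in[0,1]$, the pair

$$c=(\sqrt{1-t}\,c_1,\sqrt t\,c_2),\qquad v=(\sqrt{1-t}\,v_1,\sqrt t\,v_2)$$

is a test pair, and $|c|\ge(1-t)|c_1|+t|c_2|$. Passing to the closure, for $(a,b)\in\mathcal S$ we get

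$$16\big[(1-t)b_*^2+tb^2\big]\le\Gamma_A^2\big[(1-t)a_*+ta\big]^4.$$

Equality holds at $t=0$. Differentiating there and writing $s=a/a_*$, we obtain

$$(b/b_*)^2\le4s-3\le(2s-1)^2.$$

Thus $s\ge3/4$ and $b/b_*\le2s-1$. This is (7), because $\theta^2b_*=\Gamma_A$.

Since $(\mu,0)\in\mathcal S$, we have $\mu\le a_*\le4\mu/3$. Any maximizer satisfies $s^2=b/b_*\le2s-1$, so $s=1$, which proves uniqueness. ∎

*Proof of Theorem 3.4:* A test pair satisfies $\lambda_2\|v\|_2\le\|\mathbb Lv\|_2\le\sqrt{1-|c|^2}$. The function $4r\sqrt{1-t^2}/(m-rt)^2$ on $[0,1]$ is maximal where $rt^2+mt-2r=0$, that is, at $t=c_0$. With $a=m-rt$, this function is at most $4\sqrt{2r(a-\mu)}/a^2$, which is maximal at $a=4\mu/3$. This proves (12).

For the asymptotic statement, choose a bounded mean-zero scalar function $u$ with $\|\mathbb Lu\|_2=1$ and $\|u\|_2$ arbitrarily close to $1/\lambda_2$. For large $\kappa$, put $t^2=2\mu/(3r)$ and

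$$w=\Big(\sqrt{1-t^2(\mathbb Lu)^2},\ t\,\mathbb Lu\Big).$$

Lemma 3.1 applies by (12) and Theorem 3.1. Its part (ii) gives a point of $\mathcal S$ with $a=\mu+rt^2/2+O(rt^4)\to4\mu/3$ and $b\ge\sqrt{2r\mu/3}\,\|u\|_2$. This proves the statement.

For a circulant graphon, $\cos2\pi jp$ and $\sin2\pi jp$ are eigenfunctions of $\mathbb L$ with a common eigenvalue $\lambda^{(j)}$, and $\lambda_2=\inf_{j\ge1}\lambda^{(j)}$. The test pairs

$$c=(c_0,0,0),\qquad v_p=\frac{\sqrt{1-c_0^2}}{\lambda^{(j)}}\,(0,\cos2\pi jp,\sin2\pi jp)$$

give $\Gamma_A=\Gamma_0/\lambda_2$ and $a_*=m-rc_0$. ∎

## Appendix II

*Proof of Theorem 3.2:* Translate so that $x^*=0$. We use $s=1+\Lambda(t)$ as the time variable, denote $d/ds$ by a prime, and put $\gamma=\alpha_2/\alpha_1=\theta/s$. All constants $C$ and all $o(\cdot)$ terms are uniform over $\mathcal P$.

*Step 1: the variances.* Let $U_p=E|x_p-X_p|^2$. By Itô's formula and strong convexity,

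$$U_p'\le-2(D_p+\mu\gamma)U_p+\alpha_1\gamma^2R^2.$$

Hence $U_p\le C$. Since $\mu\theta\ge1$, we also have $(s^2U_p)'\le-2D_ps^2U_p+\theta^2R^2\alpha_1$.

Therefore $s^2U_p$ is bounded by a function that does not depend on the problem, is at most $C/D_p$, and tends to zero whenever $D_p>0$. Dominated convergence gives

$$\|U^{1/2}\|_1=o(1/s). \tag{B.1}$$

If $\inf_pD_p>0$, then also $\sup_pU_p^{1/2}=o(1/s)$.

*Step 2: the disagreement.* The means satisfy

$$X'=-\mathbb LX-\gamma\big(\nabla V(\cdot,X)+\xi\big),\qquad|\xi_p|\le\kappa U_p^{1/2}.$$

Let $v=\mathbb L^+g$ and $Y=X+\gamma v$. Then

$$Y'=-\mathbb LY-\gamma\big(\nabla V(\cdot,Y)-g\big)+h,$$

where $h=\gamma(\nabla V(\cdot,Y)-\nabla V(\cdot,X))-\gamma\xi+\gamma'v$. By Lemma 3.1 (i) and (B.1), $\|h\|_1\le Cs^{-2}$. Since $\mu\theta\ge3/2$, (5) gives $\|Y\|_1\le C/s$, and hence $\|X\|_1\le C/s$.

Applying (4) to $X$, we obtain $(s|X_p|)'\le-D_ps|X_p|+C(1+|g_p|)$. Thus

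$$D_p|X_p|\le\frac{C(1+|g_p|)}s,\qquad\|DX\|_2+\|DY\|_2\le\frac Cs. \tag{B.2}$$

Also $\|Y'+\mathbb LY\|_1\le Cs^{-2}$. Variation of constants on $[s-\sqrt s,s]$ and Lemma 3.1 (iii) now yield

$$\|\Pi Y\|_1\le C\psi(\sqrt s)/s+Cs^{-3/2}=o(1/s). \tag{B.3}$$

*Step 3: the network average.* By (3), (B.1) and $\bar g=0$,

$$|\bar X|'\le\gamma\big(-m|\bar X|+r\|X\|_1\big)+o(s^{-2}).$$

At a fixed time, let $w=X/|X|$, with $w=0$ where $X=0$. We have $X=\bar X-\gamma v+\Pi Y$ and $\langle w,v\rangle=\langle\mathbb L^+w,g\rangle$. By (B.3),

$$\|X\|_1=\langle w,X\rangle\le|\bar w||\bar X|+\gamma\zeta\|\mathbb L^+w\|_2+o(1/s).$$

By Lemma 3.1 (ii), at almost every time there is a point $(a,b)\in\mathcal S$ with

$$|\bar X|'\le-\gamma a|\bar X|+\gamma^2\zeta b+o(s^{-2}).$$

Put $z=s|\bar X|-\zeta\Gamma_A$, which is uniformly bounded. By (7),

$$sz'\le-(\theta a-1)z+o(1).$$

Since $\theta a-1\ge1/2$, the positive part satisfies $sz_+'\le-z_+/2+o(1)$. Hence $z_+\to0$ uniformly, which is (9).

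*Step 4: the final consensus phase.* After $\alpha_2$ is set to zero, $\bar X$ is constant and each $U_p$ is nonincreasing. When a further budget $u$ has been spent, (B.2) and Lemma 3.1 (iii) give $\|\Pi X\|_1\le C\psi(u)/\tau$. Take $u=\sqrt\tau$. Then (10) follows from (9), (B.1) and

$$\big(E|x_p|^2\big)^{1/2}\le|\bar X|+|(\Pi X)_p|+U_p^{1/2}.$$

Finally, suppose that $D_0=\inf_pD_p>0$ and $\sup_p|g_p|\le K$. By (B.2), $\sup_p|(\Pi X)_p|=O(1/\tau)$ at $u=0$. By (4),

$$\tfrac d{du}|(\Pi X)_p|\le-D_0|(\Pi X)_p|+C\psi(u)/\tau.$$

So $\sup_p|(\Pi X)_p|=o(1/\tau)$ at $u=\sqrt\tau$. Together with Step 1, this proves the last assertion. ∎

## Appendix III

*Proof of Lemma 3.3:* Let $w=c+\mathbb Lv$, changed on a null set so that $|w_p|\le1$ everywhere. Choose a unit vector $\mathbf e\in\mathbb R^k$ with $c=|c|\mathbf e$.

Let $Q_p$ be $|w_p|$ times the reflection that exchanges $\mathbf e$ and $w_p/|w_p|$. We use the identity if these two vectors coincide, and set $Q_p=0$ if $w_p=0$. Then $Q_p$ is measurable in $p$, symmetric, of norm at most $1$, and $Q_p\mathbf e=w_p$. Put

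$$H_p=mI-rQ_p,\qquad g=-\zeta v/\|v\|_2.$$

Consider the deterministic systems

$$\dot x=-\alpha_1\mathbb Lx-\alpha_2(g+Hx),\qquad x(0)=0, \tag{C.1}$$

$$\dot y=-\alpha_1\mathbb Ly-\alpha_2\big(g+my-r\operatorname{abs}(y)\big),\qquad y(0)=\mathbf 1, \tag{C.2}$$

where $\operatorname{abs}$ acts on each coordinate and $\mathbf 1=(1,\dots,1)$. For $\eta<\min\{1,R/\sqrt k\}$, the pair $(\sqrt{1-\eta^2}\,x,\eta y)$ solves (2) with $\Sigma=0$ and the costs on $\mathbb R^{2k}$ given by

$$V(p,x,y)=\sqrt{1-\eta^2}\,g_p\cdot x+\tfrac12x^{\mathsf T}H_px+\eta\,g_p\cdot y+\tfrac12\sum_{i=1}^k\big(m(y^i)^2-ry^i|y^i|\big).$$

This problem belongs to $\mathcal P$. Its minimizer is $0$, and its local gradients there have norm $|g_p|$.

If $\eta\tau|\bar y(T)|\ge8b\zeta/a^2$, then (11) holds. We may therefore assume that $|\bar y(T)|\le C/\tau$, and it suffices to prove

$$\tau|\bar x(T)|\ge\frac{4b\zeta}{a^2}(1+\Delta_a^2)-o(1). \tag{C.3}$$

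Below, constants may depend on the problem, but not on the schedule or on $\tau\ge3$. Put $\epsilon=(\log\tau)/\tau$. Fix $\nu$ and $\delta$ with

$$\mu<\nu<\min\{a,2\mu\},\qquad0<\delta\le\tfrac12,\qquad(1+\delta)\nu\le a.$$

In particular, $\delta\nu<\min\{\mu,a/2\}$. Recall that $\dot\rho=-\alpha_2$ and $\rho(T)=0$.

*Step 1: the auxiliary block.* Let $N_0=\sum_i\bar y^i$ and $N_1=\sum_i\|y^i\|_1$. Then $N_0\le N_1$, and $\|y\|_1\le N_1\le C$ by (5). Averaging (C.2) gives $\dot N_0=\alpha_2(rN_1-mN_0)$, so

$$\tfrac d{dt}\big(e^{-\mu\rho}N_0\big)=r\alpha_2e^{-\mu\rho}(N_1-N_0)\ge0.$$

It follows that

$$k\,e^{-\mu\rho(0)}\le e^{-\mu\rho(t)}N_0(t)\le N_0(T)\le C/\tau. \tag{C.4}$$

Integrating the preceding identity, and using (C.4) and $N_0\le C$, we get

$$\int_0^T\alpha_2e^{-\mu\rho}\|y\|_1dt\le\frac C\tau+C\int_0^\infty\min\{\tau^{-1},e^{-\mu\rho}\}\,d\rho\le C\epsilon. \tag{C.5}$$

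*Step 2: transfer to the quadratic block.* We have $|H_py_p-my_p+r\operatorname{abs}(y_p)|\le2r|y_p|$. By (5),

$$\tfrac d{dt}\|x-y\|_1\le\alpha_2\big(-\mu\|x-y\|_1+2r\|y\|_1\big).$$

By (C.4) and (C.5), $e^{-\mu\rho}\|x-y\|_1\le C\epsilon$ on $[0,T]$. Since $\nu>\mu$, this and (C.5) give

$$\int_0^T\alpha_2e^{-\nu\rho}\|x\|_1dt\le C\epsilon. \tag{C.6}$$

Again by (5), $\frac d{dt}\|x\|_1\le\alpha_2(\zeta-\mu\|x\|_1)$. Hence $\|x\|_1\le\zeta/\mu$, and since $\nu<2\mu$,

$$\tfrac d{dt}\big(e^{-\nu\rho}\|x\|_1^2\big)\le2\zeta\alpha_2e^{-\nu\rho}\|x\|_1.$$

Put $W=(\epsilon e^{\nu\rho})^\delta$. By (C.6),

$$\|x\|_1\le C\min\{1,(\epsilon e^{\nu\rho})^{1/2}\}\le CW. \tag{C.7}$$

*Step 3: a uniform bound on $\mathbb Lx$.* Let $\ell=-\langle g,x\rangle/\zeta^2$ and $J=\langle g,\mathbb Lx\rangle/\zeta^2$. The functions $g$, $\mathbb Lg$ and $Hg$ are bounded. So (C.1) and (C.7) give

$$|\ell|+|J|\le CW,\qquad\dot\ell=\alpha_2+\alpha_1J+O(\alpha_2W). \tag{C.8}$$

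Put $G=\sup_p|g_p|$, $Z_p=D_p(|x_p|-G\ell)$ and $\pi_p=\alpha_1D_p+\mu\alpha_2$. When (4) is applied to $x$, the forcing term is at most $G\alpha_2$. It is cancelled by the first term of $G\dot\ell$. By (C.7), (C.8) and $D_p\le1$,

$$\dot Z_p\le-\pi_pZ_p+C_1\pi_pW,\qquad Z_p(0)=0.$$

Moreover, $\dot W=-\delta\nu\alpha_2W\ge-(\delta\nu/\mu)\pi_pW$. The comparison theorem gives $Z_p\le C_1W/(1-\delta\nu/\mu)$. Thus $D_p|x_p|\le CW$ for all $p$, and by (C.7),

$$\|\mathbb Lx\|_\infty\le CW. \tag{C.9}$$

*Step 4: the error dominates the dissipated energy.* We have $H_p\mathbf e=m\mathbf e-rw_p=a\mathbf e+(b/\zeta)(\mathbb Lg)_p$ almost everywhere. Averaging (C.1) gives

$$\tfrac d{dt}(\mathbf e\cdot\bar x)=-\alpha_2\Big(a\,\mathbf e\cdot\bar x+\frac b\zeta\langle g,\mathbb Lx\rangle\Big).$$

Define

$$F=\frac\zeta b\,\mathbf e\cdot\bar x-\frac12\langle x,\mathbb Lx\rangle.$$

In $\dot F$ the terms $\langle g,\mathbb Lx\rangle$ cancel, and we obtain

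$$\dot F=-a\alpha_2F+\alpha_1\|\mathbb Lx\|_2^2+\alpha_2\big\langle\mathbb Lx,(H-\tfrac a2I)x\big\rangle.$$

By (C.9), the last term has absolute value at most $C\alpha_2W\|x\|_1$. Since $a-\delta\nu\ge\nu$, (C.6) gives

$$\int_0^T\alpha_2e^{-a\rho}W\|x\|_1dt\le C\epsilon^{1+\delta}.$$

As $F(0)=0$ and $\mathbb L\ge0$, it follows that

$$\frac\zeta b|\bar x(T)|\ge F(T)\ge\int_0^T\alpha_1e^{-a\rho}\|\mathbb Lx\|_2^2\,dt-C\epsilon^{1+\delta}. \tag{C.10}$$

*Step 5: the least dissipation.* Let $\phi=e^{-a\rho/2}$, so that $\dot\phi=a\alpha_2\phi/2$ and $\phi(T)=1$. By (C.8),

$$\tfrac d{dt}(\phi\ell)=\tfrac2a\dot\phi+\alpha_1\phi J+O(\alpha_2\phi W).$$

Since $\delta\nu<a/2$, both $\sup_t\phi W$ and $\int_0^T\alpha_2\phi W\,dt$ are $O(\epsilon^\delta)$. By (C.4), $\phi(0)\le C\tau^{-1/2}\le C\epsilon^\delta$.

Put $u=-a\phi J/2$ and $\Phi(t)=\int_0^t\alpha_1u\,ds$. Integration gives

$$\Phi(t)=\phi(t)+O(\epsilon^\delta)$$

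uniformly on $[0,T]$. By the Cauchy–Schwarz inequality,

$$\begin{aligned}\tau\int_0^T\alpha_1u^2dt&=\Phi(T)^2+\tau\int_0^T\alpha_1\Big(u-\frac{\Phi(T)}\tau\Big)^2dt\\&\ge\Phi(T)^2+\sup_t\Big(\Phi(t)-\Phi(T)\frac{\Lambda(t)}\tau\Big)^2\\&\ge1+\Delta_a^2-C\epsilon^\delta.\end{aligned}$$

Finally, $|J|\le\|\mathbb Lx\|_2/\zeta$, so $e^{-a\rho}\|\mathbb Lx\|_2^2\ge4\zeta^2u^2/a^2$. Substituting into (C.10), we obtain

$$\tau|\bar x(T)|\ge\frac{4b\zeta}{a^2}(1+\Delta_a^2)-C\epsilon^\delta\log\tau.$$

Since $\epsilon^\delta\log\tau\to0$, this is (C.3). ∎

*Proof of Theorem 3.3:* Multiplying a test pair by a factor slightly less than $1$ gives a test pair with $a>\mu$. Hence the supremum in (6) is approached by pairs to which Lemma 3.3 applies.

(i) The error in the definition of $\mathcal E$ is at least $|\bar X(T)-x^*|$. Lemma 3.3, with $\eta\to0$, gives $\liminf\tau\mathcal E(\tau)\ge\zeta\Gamma_A$, also when $\Gamma_A=\infty$. When $\Gamma_A<\infty$, Theorem 3.2 gives the reverse bound. The last sentence of (i) follows from Theorem 3.1.

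(ii) Here $\Gamma_A<\infty$, and it suffices to use test pairs with $4b/a^2\ge\Gamma_A/2$. These satisfy $\|v\|_2\ge\mu^2\Gamma_A/(8r)$ and, almost everywhere,

$$D|v|\le|\mathbb Lv|+\|v\|_1\le2+\|v\|_2.$$

After setting $v=0$ on a null set, we have $\zeta|v_p|/\|v\|_2\le K_0$ for all $p$. The problems of Lemma 3.3 are therefore admissible for $\mathcal E_K^\infty$, and the argument for (i) applies.

(iii) Since $a,a_*\ge\mu$, we have

$$|\Delta_a-\Delta_{a_*}|\le\sup_{\rho\ge0}|e^{-a\rho/2}-e^{-a_*\rho/2}|\le|a-a_*|/\mu.$$

For a family of schedules satisfying (10), Lemma 3.3 gives

$$(1-\eta)\frac{4b}{a^2}\Big(1+\limsup_{\tau\to\infty}\Delta_a^2\Big)\le\Gamma_A.$$

Letting $\eta\to0$ and $(a,b)\to(a_*,b_*)$ shows that $\Delta_{a_*}\to0$. As $a_*/2=1/\theta$, this is the assertion. ∎
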